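# An Iterated-Logarithm Law for Sequential Gradient Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Coding (GC) recovers an exact gradient from $n$ workers, any $s$ of which may straggle, at the price of an $(s+1)$-fold computational overhead. In the sequential setting of Krishnan, Ebrahimi and Khisti, each gradient may be delivered $T$ rounds late. Their schemes lower the overhead when stragglers are guaranteed to recover within this delay. In this paper, we show that no such guarantee is needed. Suppose that an adversary silences a constant fraction of the workers in every round. We prove that the least possible overhead is $(\log^{(T)} n)^{\Theta(1)}$, where $\log^{(T)}$ is the $T$-fold iterated logarithm. The lower bound allows nonlinear messages of any length. The upper bound is attained, for gradients of sufficiently large dimension, by a deterministic linear scheme in which each worker sends one gradient-sized vector per round, as in GC. Thus one round of delay reduces the overhead from linear to polylogarithmic, and $\log^* n$ rounds reduce it to a constant. For every load above a fixed multiple of $1/n$, we determine the optimal delay to within one round.

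## 1 Introduction

A master wishes to obtain gradients $g(1),\ldots,g(J)$ from $n$ workers, up to $s$ of which fail to respond in each round. If $g(t)$ is due in round-$t$, every data point must be processed $s+1$ times. The GC scheme of Tandon et al. (2017) meets this bound with one vector per worker. Krishnan et al. (2023) move the deadline to round-$(t+T)$ and ask whether coding across rounds can lower the load. Their SR-SGC and M-SGC schemes do so when straggling comes in bursts of length at most $B\le T$. Neither scheme improves on GC when the $s$ stragglers of each round are arbitrary.

Delay would be easy to exploit if communication were free. Spreading the data over all $r$-subsets of the workers leaves at most a fraction $(s/n)^r$ unprocessed, so the next round can afford exponentially more replication. However, each worker then uploads $\binom{n-1}{r-1}$ vectors. With one vector per worker, the master can decode at most $n$ data chunks individually, and the adversary can silence all copies of about $s/r$ of them. For $s=\Theta(n)$, the unprocessed fraction is now of order $1/r$, and retrying it with GC gives overhead of order $\sqrt n$. This leads to our question: *how much computation can delay save against arbitrary stragglers, at the communication cost of GC?* We answer it up to a constant in the exponent.

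### 1.1 Summary of contributions

Let $s\le pn$ for a fixed $p<1$.

- We present the Punctured-Sequential Gradient Coding (P-SGC) scheme (Sec. 3.2). It tolerates any $s$ stragglers per round, uses one vector per worker per round, and has normalized load $O_p((\log^{(T)}s)^C/n)$. The constant $C$ does not depend on $T$.
- For $s=\lfloor pn\rfloor$, every scheme needs load $\Omega_p((\log^{(T)}n)/n)$, even with unlimited communication (Sec. 3.3). The optimal delay for load $O(1/n)$ is therefore $\log^*n\pm O(1)$. The same law holds for bursty stragglers whenever $T<B$.
- P-SGC needs the gradient dimension to be exponential in a power of $s$. For $T=1$, we also give a variant with polynomial dimension and load $2^{O((\log\log s)^2)}/n$.

These results concern fundamental limits. The constants are large, and we make no claims about runtime or numerical stability.

### 1.2 Related work

The closest work is Krishnan et al. (2023), whose setting we adopt. An earlier sequential scheme addresses packet losses (Krishnan et al., 2021). Su and Li (2026) pipeline GC using stale gradients, which makes recovery approximate. Ramamoorthy et al. (2024) use interaction to exploit partial stragglers. Fischer and Gelles (2026) study the number of rounds needed to complete indivisible tasks under crashes. The placement on all $r$-subsets is due to Sarmasarkar et al. (2021), and our lower bound iterates their one-round averaging argument. Splitting gradients into segments follows Ye and Abbe (2018).

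Our construction borrows three ideas from other areas. Lemma B.1 is an operator form of the amortized branching programs of Potechin (2017), which belong to catalytic computation (Buhrman et al., 2014). Applebaum et al. (2017) use a similar amortization for secret disclosure, and Lemma C.1 adapts the interpolation method of Cook and Mertz (2024). Lemma B.2 follows the lossless expanders of Golowich (2024) and Cohen et al. (2023). Finally, commuting left and right group actions come from locally testable codes (Dinur et al., 2022; Panteleev and Kalachev, 2022), and Lin and Hsieh (2022) combine such actions with lossless expansion. The main new tools here are the recursive simulation of Lemma B.4 and its consequence, Prop. 3.2.

## 2 Sequential gradient coding setting

Let $[a:b]$ be the set of integers from $a$ to $b$. Put $\lg x\triangleq\max\{1,\log_2x\}$, let $\lg^{(T)}$ be its $T$-fold iterate, and let $\log^*x$ be the least $T\ge1$ with $\lg^{(T)}x=1$. Constants in $O(\cdot)$ are absolute, and those in $O_p(\cdot)$ depend only on $p$.

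*Jobs*: Each point $x$ of a data set $\mathbf D$ contributes an arbitrary vector $g_x(t)\in\mathbb R^\ell$ to job-$t$, and $g(t)=\sum_xg_x(t)$. The partial gradient of a data chunk is the sum over its points. We assume that $J\ge T$ and that $|\mathbf D|$ is divisible as needed.

*Encoding*: At the start of round-$t$, the master knows who straggled earlier. It gives each worker a list of pairs $(x,t')$ with $t'\le t$. The worker evaluates these $g_x(t')$ and returns a prescribed function of them. The task of a straggler is canceled and leaves no result. A scheme is *single-vector* if all these functions are linear with values in $\mathbb R^\ell$.

*Decoding*: The master must produce $g(t)$ exactly from the results of rounds $[1:t+T]$.

*Normalized load*: The load $L$ is the largest length of a list divided by $|\mathbf D|$. The maximum is over workers, rounds and permitted straggler patterns.

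### 2.1 Straggler models

Our main model is the *$s$-stragglers-per-round model*, which permits any set of at most $s$ stragglers in each round. In the *$(B,W,\lambda)$-bursty model*, each window of $W$ consecutive rounds has at most $\lambda$ distinct stragglers, and the straggling rounds of each worker within the window fit in an interval of length $B$. A scheme for the first model with $s=\lambda$ also works for the second.

## 3 Sequential gradient coding scheme

### 3.1 Preliminaries: Arrays and sketches

Let $\Gamma=\mathrm{SL}_2(\mathbb F)$ for a finite prime field $\mathbb F$, and let $V$ be a finite-dimensional real vector space. An *array of rank $\rho$* is a function $z:X\to V$, where $X=\Gamma\times\{0,1\}^\rho$. Its positions are *cells*, and its *weight* $|z|$ is the number of nonzero cells. To *erase* a bit is to sum over it.

A *sketch of size $K$* is a linear map $z\mapsto(\sum_xM_{c,x}z(x))_c$ with at most $K|\Gamma|$ output cells $c$. Here the $M_{c,x}$ are operators on $V$, and at most $K$ of them are nonzero for each $x$. Put $\delta\triangleq1-p$.

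**Lemma 3.1.** *Let $s\le pn$ and $1\le k\le h\le\delta n/2$. One can give each worker a linear combination of at most $\lceil4h/(\delta k)\rceil$ out of $h$ unknown vectors, so that the results of any $n-s$ workers determine all but fewer than $k$ of the unknowns.*

*Sending a sketch at rate $\eta$*: Suppose that $K\le|\Gamma|\le\delta\eta n/(4K)$. Cut the sum in each output cell into partial sums of at most $2^\rho$ terms, which gives at most $2K|\Gamma|$ partial sums. Cut each of these into $1/\eta$ segments of length $\eta\dim V$. Apply Lemma 3.1 with $h=2K|\Gamma|/\eta$ and $k=|\Gamma|/K$. Each worker sends $\eta\dim V$ numbers and needs

$$O_p(2^\rho K^2/\eta)\ \text{ entries of } z. \tag{1}$$

The master learns the sketch outside a set of at most $|\Gamma|/K$ *lost* cells. This set depends only on who straggled.

The next proposition is the core of the paper.

**Proposition 3.2 (Puncturing).** *There are absolute constants $C_0,\rho_0\in\mathbb N$ with the following property. Let $\rho\ge\rho_0$ and $K=\rho^{C_0}$, and let $2^{|X|^{12}}$ divide $\dim V$. Then there is a sketch $\mathsf A$ of size $K$ for which the following holds. Given any set $S$ of at most $|\Gamma|/K$ output cells of $\mathsf A$, and any map $\mathsf E$ that erases some bits, there are a set $R\subseteq X$ with $|R|\le|S|$ and a sketch $\mathsf B$ of size $K$ such that the conditions*

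$$z|_R=0,\qquad \mathsf Az=0\text{ outside }S,\qquad|\mathsf Bz|\le|\Gamma|/K,\qquad|\mathsf Ez|\le|\Gamma| \tag{2}$$

*together imply $\mathsf Ez=0$.*

Here $z$ is the difference of two inputs that the master cannot tell apart, and $R$ is the data left for later. The overhead is polynomial in $\rho$, while $R$ is at most a $2^{-\rho}$ fraction of $X$.

The proof, given in Appendix B, has the following outline. The sketch $\mathsf B$ records a short computation that negates the entries in $R$. If $\mathsf Bz$ is sparse, the whole record is also produced by some sparse array $z^\flat$. The computation fixes $z$, so it fixes $z^\flat$, and hence $z^\flat$ vanishes on $R$. On the other hand, expansion of $\mathsf A$ confines $z^\flat$ to $R$. Thus $z^\flat=0$.

### 3.2 Punctured-sequential gradient coding (P-SGC) scheme

We describe the scheme for $n$ large in terms of $p$, and $1\le T\le\log^*n$. Appendix A reduces the general case to this one.

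*Design parameters*: Enlarge $\rho_0$ so that $3C_0\lg\rho+5\le\rho$ and $\rho^{C_0}\ge64$ for all $\rho\ge\rho_0$. For $j\in[1:T]$, put $\eta_j=2^{-j-3}$ and $K_j=\rho_j^{C_0}$, where

$$\rho_T=\lceil\lg n\rceil+1,\qquad\rho_j=\max\{\rho_0,\lceil3\lg K_{j+1}\rceil+4\}\quad(j<T). \tag{3}$$

Let $\Gamma_j$ be the largest of our groups with order at most $N_j\triangleq\delta\eta_jn/(4K_j)$, and put $\Gamma_0=\Gamma_1$. Let $\rho'_j\ge0$ be the least integer with $2^{\rho'_j}|\Gamma_j|\ge|\Gamma_{j-1}|$. The space $V$ is $\mathbb R^\ell$, padded with zeros to meet the divisibility condition of Prop. 3.2.

*Scheme outline*: Each job passes through $T$ stages. A stage takes two rounds and overlaps the next stage in one round. It subdivides the pending data chunks and passes an exponentially small part of them onward. Decoding runs backward from the last stage. In each round, a worker concatenates its segments for all active jobs.

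---

**Algorithm 1** Task assignment for job-$t$

1. Cut $\mathbf D$ into $|\Gamma_0|$ equal chunks and call them pending.
2. For $j=1,\ldots,T$:
   - Give the pending chunks distinct indices in $\Gamma_j\times\{0,1\}^{\rho'_j}$, and cut each into $2^{\rho_j-\rho'_j}$ equal parts. Let $Z_j$ be the rank-$\rho_j$ array of the partial gradients of these parts, with zeros at unused indices. Let $\mathsf E_j$ erase the last $\rho_j-\rho'_j$ bits.
   - In round-$(t+j-1)$, send $\mathsf A_jZ_j$ at rate $\eta_j$. Apply Prop. 3.2 to the set of lost cells to obtain $R_j$ and $\mathsf B_j$.
   - In round-$(t+j)$, send each of $\mathsf B_jZ_j$ and $\mathsf E_jZ_j$ at rate $\eta_j$.
   - The parts indexed by $R_j$ become the pending chunks.
3. In round-$(t+T)$, send the partial gradients of the last pending chunks, each cut into $1/\eta_T$ segments, using Lemma 3.1 with $k=1$.

---

**Theorem 3.3.** *There is an absolute constant $C$ such that the following holds. Let $p<1$, $1\le s\le pn$, $T\ge1$ and $\ell\ge2^{(2s)^C}$. Then there is a single-vector scheme with delay $T$ that tolerates the $s$-stragglers-per-round model and has load*

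$$L=O_p\!\left(\frac{(\lg^{(T)}s)^C}{n}\right).$$

We prove this in Appendix A. A change to one ingredient, described in Appendix C, reduces the required dimension.

**Theorem 3.4.** *There is an absolute constant $C'$ such that, for $T=1$, $1\le s\le pn$ and $\ell\ge(2s)^{C'}$, a single-vector scheme tolerates the same model with load $O_p\big(2^{C'(\lg\lg s)^2}/n\big)$.*

### 3.3 Near-optimality

**Theorem 3.5.** *Every scheme with delay $T\ge0$ that tolerates the $s$-stragglers-per-round model satisfies*

$$nL\ge\frac{s}{32n}\,\lg^{(T)}n,$$

*whatever its encoding functions and message lengths. The same bound holds for the $(B,W,s)$-bursty model when $T<B$.*

**Corollary 3.6.** *Fix $0<p<1$, let $s=\lfloor pn\rfloor\ge1$, and let $\ell$ be as in Theorem 3.3. For $T\ge1$, the optimal load $L^*$ in the $s$-stragglers-per-round model, with or without the single-vector restriction, satisfies*

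$$\frac{p}{64}\lg^{(T)}n\ \le\ nL^*\ \le\ O_p\big((\lg^{(T)}n)^C\big).$$

*Moreover, let $\Lambda$ exceed a suitable constant depending only on $p$, and let $T_\Lambda$ be the least $T\ge0$ with $\lg^{(T)}n\le64\Lambda/p$. Every scheme with load at most $\Lambda/n$ has delay at least $T_\Lambda$. A single-vector scheme attains this load with delay $T_\Lambda+1$.*

Both proofs are in Appendix D.

**Remark 3.7.** Krishnan et al. (2023) show that $s$ permanent stragglers force $L\ge1/(n-s)$ as $J\to\infty$. This bound can be approached with constantly many vectors per worker. First run $m$ uncoded rounds, each sharing the unfinished data equally. Their loads sum to at most $\sum_{i\ge0}(s/n)^i/n=1/(n-s)$. Then apply Theorem 3.3 with $T=\log^*s$ to the remaining fraction, which is at most $p^m$. For a suitable $m=O_p(\lg(1/\alpha))$, this gives load $(1+\alpha)/(n-s)$ and delay $m+\log^*s$, using $m+1$ vectors.

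## 4 Conclusion

We have shown that delay removes most of the overhead of exact gradient coding, with no assumption on when stragglers recover and no additional upload. Each further round replaces the overhead by a power of its logarithm, and no scheme can do better than the logarithm itself. Two questions remain open. The first is whether the exponent $C$ can be lowered to $1$. The second is whether the full law holds for gradients of polynomial dimension.

## A Proofs of Lemma 3.1 and Theorem 3.3

### A.1 Proof of Lemma 3.1

Let each worker pick $r=\lceil4h/(\delta k)\rceil$ unknowns independently and uniformly. Fix a set $Y$ of at least $k$ unknowns and a set of at least $\delta n/2$ workers. All these workers miss $Y$ with probability at most $e^{-rk\delta n/(2h)}\le e^{-2n}$. There are at most $4^n$ such pairs of sets. Hence, for some outcome, every such $Y$ is missed by fewer than $\delta n/2$ workers. Fix this outcome and use generic coefficients.

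Given the responding workers, let $N(Y)$ be those that picked a member of $Y$. If $|Y|\ge k$, then $|N(Y)|>\delta n/2\ge|Y|$. Choose $Y$ to maximize $|Y|-|N(Y)|$. The maximum is nonnegative, so $|Y|<k$.

By maximality, $|N(Y')\setminus N(Y)|\ge|Y'|$ for every $Y'$ disjoint from $Y$. Hall's theorem therefore matches the unknowns outside $Y$ to responding workers whose combinations avoid $Y$. The resulting square matrix is generically invertible. ∎

### A.2 Proof of Theorem 3.3

*Reduction*: We may assume $p\ge1/2$. Put $n_0=\lceil s/p\rceil\le\min\{n,2s\}$. Form $\lfloor n/n_0\rfloor$ groups of $n_0$ workers and give each group an equal share of the data, which is at most $2n_0/n$. Each group has at most $pn_0$ stragglers per round, and $\lg^{(T)}n_0\le2\lg^{(T)}s$.

It therefore suffices to treat one group. We rename its size $n$ and prove the bound $O_p((\lg^{(T)}n)^C/n)$. If $n$ is bounded in terms of $p$, GC suffices. We may also assume $T\le\log^*n$, since the bound does not change beyond that value.

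*Validity of the parameters*: By (3), the $\rho_j$ are nondecreasing, so the $|\Gamma_j|$ are nonincreasing. We have $K_j\le(\lg n)^{O(1)}$ and $N_j\ge\delta n/(\lg n)^{O(1)}$. Since $|\mathrm{SL}_2(\mathbb F)|=|\mathbb F|^3-|\mathbb F|$, Bertrand's postulate gives $|\Gamma_j|\ge N_j/16\ge K_j$ for large $n$. Also $\rho'_1=0$, and for $j\ge2$,

$$2^{\rho'_j}<2|\Gamma_{j-1}|/|\Gamma_j|\le64K_j/K_{j-1}\le K_j\le2^{\rho_j}.$$

Thus $\rho'_j\le\rho_j$, and $\mathsf E_j$ is a sketch of size $K_j$. At most $|R_j|\le|\Gamma_j|$ chunks remain pending after stage-$j$. They fit the index set of the next stage, and the final transmission has at most $|\Gamma_T|/\eta_T\le\delta n/2$ unknowns.

*Communication*: Each $Z_j$ has at most $4n^2$ cells, so it suffices to pad $\ell$ to a multiple of $2^{(4n^2)^{12}}$. For $C\ge48$, this gives $\dim V\le2\ell$. In each round, a worker sends at most $(3\sum_j\eta_j+\eta_T)\dim V\le\ell$ numbers.

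*Decoding*: Fix the straggler pattern, which fixes all the encoding maps. Consider two inputs to job-$t$ that produce the same received results, and let $z_j$ be the difference of their arrays $Z_j$. The last three conditions of (2) hold for every $j$, since differences can occur only in lost cells.

The final transmission gives $z_T|_{R_T}=0$. Whenever $z_j|_{R_j}=0$, Prop. 3.2 gives $\mathsf E_jz_j=0$. For $j\ge2$, this says that $z_{j-1}|_{R_{j-1}}=0$. Hence $\mathsf E_1z_1=0$, and the two inputs have the same sum. So $g(t)$ is a linear function of the results received by the end of round-$(t+T)$.

*Load*: Let $\mu_j$ be the data fraction of one part in stage-$j$, with $\mu_0=1/|\Gamma_0|$. Put $w_j=|\Gamma_{j-1}|\mu_{j-1}$, so that $w_1=1$. Then

$$2^{\rho_j}\mu_j=2^{\rho'_j}\mu_{j-1}\le2w_j/|\Gamma_j|,\qquad w_{j+1}\le2^{1-\rho_j}w_j.$$

By (1), stage-$j$ contributes load $O_p(2^{\rho_j}\mu_jK_j^2/\eta_j)=O_p(4^jw_jK_j^3/n)$. By (3), $w_{j+1}K_{j+1}^3\le w_j/8\le8^{-j}$ for $j<T$. Stages $2$ through $T$ therefore contribute $O_p(1/n)$ in total. The final transmission contributes at most $w_{T+1}\le1/n$.

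These bounds hold for every job and every pattern, so $L=O_p(K_1^3/n)$. Downward induction in (3) gives $\rho_j\le C_1\lg^{(T+1-j)}n$ for a large absolute constant $C_1$. Hence $K_1^3=O((\lg^{(T)}n)^{3C_0})$. ∎

## B Proof of Proposition 3.2

### B.1 Gates

Write $\mathbf 1_x$ for the indicator of a cell. A linear map between arrays is *monomial* if it has the form $v\mathbf 1_x\mapsto(M_xv)\mathbf 1_{\phi(x)}$. Monomial maps are closed under composition and do not increase weight.

A *left move* is an operator $v\mathbf 1_y\mapsto(Mv)\mathbf 1_{\gamma y}$ on $V^\Gamma$, where $\gamma\in\Gamma$ and $M\in\mathrm{GL}(V)$. A *right move* has $y\gamma$ in place of $\gamma y$. A *left gate of width $b$* is a map on arrays of the form

$$\varphi\otimes\mathbf 1_{(u,w)}\longmapsto\big(h_1^{e_1(u)}\cdots h_b^{e_b(u)}\varphi\big)\otimes\mathbf 1_{(f(u),w)},\qquad\varphi\in V^\Gamma. \tag{4}$$

Here the $h_i$ are left moves, $u$ and $f(u)$ have at most $b$ bits each, and $f$ and the Boolean functions $e_i$ are arbitrary. The remaining bits $w$ are *spectators*. Bits may be listed in any order. Right gates are defined in the same way.

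Gates are monomial. A left gate and a right gate on disjoint sets of bits commute, provided that one of them uses only $M=I$.

### B.2 Multiplying by an arbitrary sign pattern

**Lemma B.1.** *Let $X$ be a finite group, let $\chi:X\to\{\pm1\}$ be any function, and let $2^{|X|}$ divide $\dim V$. There are a representation $\pi$ of $X$ on $V$ and $\tau,\zeta\in\mathrm{GL}(V)$ such that the operators $\zeta_x=\pi(x)\zeta\pi(x)^{-1}$ satisfy*

$$\tau\zeta_x\tau\zeta_x=\chi(x)I.$$

*Proof.* By taking direct sums, we may assume that $V$ has a basis $v_\omega$ indexed by the functions $\omega:X\to\{\pm1\}$. Put

$$\pi(x)v_\omega=v_{\omega(x^{-1}\,\cdot)},\qquad\zeta v_\omega=\omega(1)v_\omega,\qquad\tau v_\omega=v_{\chi\omega}.$$

Then $\zeta_xv_\omega=\omega(x)v_\omega$, and the identity follows. ∎

For $X=\mathbb F_2^m$, the operator $\pi(u)$ is a product of $m$ factors, each controlled by one bit of $u$. Thus multiplication by any sign function of $m$ bits is a composition of $4m+4$ gates of width one.

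### B.3 Commuting lossless maps

A member of a set *collides* under a map if another member has the same image.

**Lemma B.2.** *There are absolute constants $d\ge2$ and $q\le b_0$, the last two being powers of two, with the following property. Put $\epsilon=1/(8(2q+3))$. For every power of two $b\ge b_0$ and either side, there are gates $P_1,\ldots,P_d$ of that side and of width $b$, using only $M=I$, which map $\Gamma\times\{0,1\}^b$ to $\Gamma\times\{0,1\}^{b-2b/q}$. For every set $Y$ of at most $|\Gamma|$ cells, the number of members of $Y$ that collide under $P_a$ is at most $\epsilon|Y|$ on average over $a$.*

*Proof.* We construct left gates. Conjugation by $y\mapsto y^{-1}$ then gives right gates.

*Mixing*: Let $\sigma_1,\sigma_2\in\Gamma$ be the upper and lower unitriangular matrices with off-diagonal entry $1$. Let them act on real functions on $\Gamma$ by left translation. We use the following consequence of Selberg's theorem (Lubotzky, 1994, Sec. 4.4): there is an absolute $\kappa>0$ such that $\max_i\|\sigma_i\varphi-\varphi\|_2\ge\kappa\|\varphi\|_2$ for every $\varphi$ of mean zero.

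Put $H_i=(I+\sigma_i)/2$, so that $\|H_i\varphi\|^2=\|\varphi\|^2-\|\sigma_i\varphi-\varphi\|^2/4$. If $\sigma_1$ moves a unit vector $\varphi$ of mean zero by less than $\kappa/2$, then $\|H_1\varphi-\varphi\|<\kappa/4$, so $\sigma_2$ moves $H_1\varphi$ by at least $\kappa/2$. In either case, $\|H_2H_1\varphi\|\le\lambda_0\triangleq(1-\kappa^2/16)^{1/2}$. The same holds for $H_1H_2$.

For $\xi\in\{0,1\}^{b/2}$, let $\sigma(\xi)=\sigma_1^{\xi_1}\sigma_2^{\xi_2}\sigma_1^{\xi_3}\cdots$. Translation by $\sigma(\xi)$, averaged over $\xi$, has norm at most $\lambda_0^{b/4}$ on functions of mean zero. Choose $q\ge16$ with $\lambda_0^{1/2}\le2^{-5/q}$. Put $\Delta=2^b$ and $\theta=\Delta^{-4/q}$.

*Buckets*: Write $u=(u',u'')\in(\mathbb F_{2^{b/2}})^2$. Choose $d_1=\lceil3/\epsilon\rceil$ distinct field elements $c_i$, and put $\gamma_i(u)=\sigma(u'+c_iu'')$. For uniform $u$, these group elements are pairwise independent. An *$i$-bucket* is a fiber of $(y,u)\mapsto\gamma_i(u)y$, and its cells have distinct values of $u$. Call it *heavy* if it contains more than $\theta\Delta$ members of $Y$.

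Let $\mu=|Y|/(|\Gamma|\Delta)\le1/\Delta$. At most a fraction $\mu/\theta$ of the $i$-buckets are heavy. For $i\ne i'$, independence and the norm bound show that a uniform cell lies in both a heavy $i$-bucket and a heavy $i'$-bucket with probability at most

$$(\mu/\theta)^2+\lambda_0^{b/2}\mu/\theta\le2\Delta^{-1/q}\mu.$$

Hence at most $2d_1^2\Delta^{-1/q}|Y|$ members of $Y$ lie in two or more heavy buckets. For large $b_0$, it follows that at most $2\epsilon|Y|/3$ members lie in a heavy $i$-bucket, on average over $i$.

*Hashing within buckets*: Take $d_2=\lceil6q/\epsilon\rceil$ independent random functions $f_j:\{0,1\}^b\to\{0,1\}^{b-2b/q}$. Fix a set of $k\le\theta\Delta$ inputs and reveal its $kd_2$ values in order. Each value repeats an earlier value of the same function with conditional probability at most $\Delta^{-2/q}$. The probability of at least $\epsilon kd_2/6$ repeats is therefore at most $2^{kd_2}\Delta^{-2k}$.

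For large $b_0$, we have $\sum_{k\ge1}\Delta^k2^{kd_2}\Delta^{-2k}<1$, so some choice of the $f_j$ avoids all these events. Each repeat accounts for at most two colliding members. Thus every such set has at most $\epsilon k/3$ colliding members, on average over $j$. The $d=d_1d_2$ maps $(y,u)\mapsto(\gamma_i(u)y,f_j(u))$ prove the lemma. ∎

The lemma remains true with spectators, since it applies to each value of them separately. In particular,

$$\mathbb E_a|P_az|\ge(1-\epsilon)|z|\qquad\text{whenever }|z|\le|\Gamma|. \tag{5}$$

A *frame* is a block of $b$ bits together with a side. Given a frame, put $P_{a,0}=P_a$. For $i\in[1:q]$, let $P_{a,i}$ act as $P_a$ and also copy the $i$-th of $q$ equal pieces of the block to the output. These gates have width $b$ and lower the rank by at least $b/q$.

The family $(P_{a,i}z)_{a,i}$ is the *view* of $z$ in the frame. By (5), a view determines an array of weight at most $|\Gamma|/2$. Two frames are *compatible* if they have disjoint blocks and opposite sides.

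### B.4 Consistent sparse views come from a sparse array

**Lemma B.3.** *Let $P_{a,i}$ and $Q_{a',j}$ be the gates of two compatible frames, and let $3(q+1)k\le|\Gamma|$. Suppose that arrays $r_{a,i}$ and $c_{a',j}$, each of weight at most $k$, satisfy*

$$Q_{a',j}\,r_{a,i}=P_{a,i}\,c_{a',j}\qquad\text{for all }a,a',i,j. \tag{6}$$

*Then some array $z$ of weight at most $2k$ has $r_{a,i}=P_{a,i}z$ and $c_{a',j}=Q_{a',j}z$ for all indices.*

*Proof.* We remove one cell at a time, in the manner of Sipser and Spielman (1996). Write $r_a=r_{a,0}$, $c_{a'}=c_{a',0}$ and $\nu=\mathbb E_a|r_a|$. Suppose for now only that all weights are at most $3k$. By (5) and (6),

$$(1-\epsilon)|c_{a',j}|\le\mathbb E_a|Q_{a',j}r_a|\le\nu,\qquad\mathbb E_{a'}|c_{a'}|\ge\mathbb E_{a,a'}|Q_{a'}r_a|\ge(1-\epsilon)\nu. \tag{7}$$

Assume $\nu>0$. Let $Y_{a'}$ be the set of cells $x$ such that $c_{a'}(x)\ne0$, or $c_{a',j}(x,\xi)\ne0$ for some $j$ and some piece $\xi$. Then $|Y_{a'}|\le|\Gamma|$, and (7) gives $|Y_{a'}|\le2(q+1)\nu$.

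For $x$ in the support of $c_{a'}$, call $a$ *good* if both of the following hold:

1. The cell $x$ does not collide within $Y_{a'}$ under $P_a$.
2. At most one cell in the support of $r_a$ is mapped to $P_ax$ by $Q_{a'}$.

On average over $(a,a')$, at most $2\epsilon(q+1)\nu$ cells $x$ violate the first condition. Cells that satisfy it have distinct images. Hence the number that violate only the second condition is at most the number of colliding cells of $r_a$ under $Q_{a'}$, which averages at most $\epsilon\nu$. The total is at most $\nu/8$, while $\mathbb E_{a'}|c_{a'}|\ge\nu/2$. So we can fix $(a',x)$ for which at least $3/4$ of the indices $a$ are good.

Let $v=c_{a'}(x)\ne0$. For good $a$, (6) shows that exactly one cell $x_a$ in the support of $r_a$ maps to $P_ax$, and that $r_a(x_a)=v$. Let $u_a$ be the content of the second frame's block in $x_a$. For each $j\ge1$, (6) gives

$$c_{a',j}(x,\xi)=(Q_{a',j}r_a)(P_ax,\xi)=\begin{cases}v,&\text{if $\xi$ is the $j$-th piece of }u_a,\\0,&\text{otherwise.}\end{cases}$$

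The left side does not involve $a$. Hence $u_a$ has the same value $u$ for all good $a$.

The map $Q_{a'}$ sends the cells with block content $u$ bijectively onto the cells that carry the hash of $u$. The cell $x$ carries this hash, because $P_ax=Q_{a'}x_a$. Let $\hat x$ be its preimage with block content $u$. Commutation gives $Q_{a'}P_a\hat x=Q_{a'}x_a$, so $P_a\hat x=x_a$ for every good $a$.

Now subtract the two views of $v\mathbf 1_{\hat x}$. This preserves (6), raises each weight by at most one, and lowers $\nu$ by at least $3/4-1/4=1/2$. Starting from the hypothesis, we reach $\nu=0$ within $2k$ steps, and all weights stay at most $3k$. At that point, (7) gives $c_{a',j}=0$, and then (5) and (6) give $r_{a,i}=0$. The sum of the subtracted arrays $v\mathbf 1_{\hat x}$ is the required $z$. ∎

### B.5 Reducing a system to constant rank

A *system* is a list of array variables of prescribed ranks, together with equations $z'=Gz$, where each $G$ is a gate. Its *size* is the number of variables and equations. Its rank and width are the largest that occur. A solution is *$k$-sparse* if each of its arrays has weight at most $k$.

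A system $\mathcal S'$ *simulates* $\mathcal S$ with *loss* $\beta\ge1$ if there is a map $\Phi$ with three properties:

1. It assigns to each variable of $\mathcal S'$ a monomial image of one variable of $\mathcal S$.
2. It sends solutions of $\mathcal S$ to solutions of $\mathcal S'$.
3. If $\beta k\le|\Gamma|$, every $k$-sparse solution of $\mathcal S'$ is the image of a $\beta k$-sparse solution of $\mathcal S$.

A variable is *retained* if $\Phi$ copies it unchanged. Simulations compose, and their losses multiply.

**Lemma B.4.** *Let $m\ge b_0$ be a power of two, and let $2^{2^{3m}}$ divide $\dim V$. Every system of size $N$, with rank and width at most $m$, is simulated with loss $m^{O(1)}$ by a system of size $m^{O(1)}N$ and rank at most $20b_0$. All variables of rank at most $b_0$ are retained.*

*Proof.* We use two transformations. Each has constant loss and multiplies the size by at most a constant.

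*Step 1, halving the width*: Suppose that the width is at most $b$. For each equation $z'=Gz$, with $G$ as in (4), introduce a variable $\tilde z$ with bits $(u,u',e,w)$. Let $\Phi$ obtain it from $z$ by appending $u'=f(u)$ and $e=(e_i(u))_i$. Let $\chi(u,u',e)$ be $1$ if these two equalities hold, and $-1$ otherwise. Replace the equation by

$$\tilde z=\chi\tilde z,\qquad z=G_1\tilde z,\qquad z'=G_2\tilde z. \tag{8}$$

Here $G_1$ erases $(u',e)$. The map $G_2$ applies $h_1^{e_1}\cdots h_b^{e_b}$, reading the exponents from the bits $e$, and then erases $(u,e)$. The first two relations hold exactly when $\tilde z$ is the prescribed image of $z$. The third is then equivalent to $z'=Gz$.

By Lemma B.1, each map in (8) is a composition of $O(b)$ width-one gates of one side. Group these into $O(1)$ gates of width $b/2$, and add the intermediate arrays as variables. All old variables are retained, the loss is one, and the rank grows by at most $2b$.

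*Step 2, lowering the rank*: Suppose that the width is at most $b\ge b_0$ and the rank is at most $\rho$, where $\rho\ge20b$. Call a variable *large* if its rank exceeds $\rho-b/q$. Call an equation *affected* if it contains a large variable. Both variables of an affected equation have rank above $18b$.

For each affected equation, choose $b$ of its spectator bits and the side opposite to its gate. This gives a frame for each of its two variables. For every variable that is large or occurs in an affected equation, list its frames. Insert further frames so that the list has at least two members and consecutive members are compatible. Any two frames can be joined by at most two insertions, using blocks disjoint from both. The total length of the lists is thus linear in the size of the system.

The new system retains the variables that are not large and the equations that are not affected. It also has variables for the views in all listed frames, subject to the following equations:

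- For consecutive frames, impose (6), using one extra variable for the common value in each equation.
- For a retained variable, require its view variables to equal its views.
- For an affected equation $z'=Gz$, require $G$ to map each array in the chosen view of $z$ to the corresponding array in the view of $z'$.

The new rank is at most $\rho-b/q$, and the width is still at most $b$. By commutation, solutions map to solutions.

Conversely, take a $k$-sparse solution of the new system, with $3(q+1)k\le|\Gamma|$. For each consecutive pair of frames, Lemma B.3 gives an array of weight at most $2k$ with those two views. Neighboring pairs share a view, so all arrays obtained from one list coincide. Call the common array $z^\flat$. If the variable was retained, its value has the same views and hence equals $z^\flat$.

For an affected equation, $(z')^\flat$ and $Gz^\flat$ have a common view and weight at most $2k$, so they are equal. We obtain a $2k$-sparse solution of the old system whose image is the given solution. The loss is therefore at most $3(q+1)$.

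*Iteration*: Suppose that the width is at most $2b$ and the rank is at most $40b$. Step 1 gives width $b$ and rank at most $44b$. Then $24q$ applications of Step 2 give rank at most $20b$. Do this for $b=m/2,m/4,\ldots,b_0$. There are $O(\lg m)$ transformations in all, and a variable of rank at most $b_0$ is never large. ∎

### B.6 Completing the proof

*The sketch $\mathsf A$*: Start with an array $z$. While the current rank is at least $b_0$, let $b$ be the largest power of two not exceeding it. Replace each current array by its $d$ images under the right gates of Lemma B.2, applied to the first $b$ bits. Each step multiplies the rank by at most $1-1/q$. We obtain a tree of $\rho^{O(1)}$ gates whose leaves have rank below $b_0$.

Let $\mathsf Az$ be the list of leaves. We use this notation for arrays of every rank. Since $d(1-\epsilon)\ge1$, (5) gives

$$|\mathsf Az|\ge|z|\qquad\text{whenever }|z|\le|\Gamma|. \tag{9}$$

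In particular, $\mathsf A$ is injective on arrays of weight at most $|\Gamma|/2$.

*The set $R$*: Let $\mathcal U$ be the set of rank-$\rho$ arrays of weight at most $|\Gamma|/2$ whose image under $\mathsf A$ vanishes outside $S$. By (9), each member has weight at most $|S|\le|\Gamma|/4$. Hence $\mathcal U$ is a real vector space. Let $R$ be the union of the supports of its members. A generic member has support exactly $R$, so $|R|\le|S|$.

*Negating the entries in $R$*: Let $\chi=-1$ on $R$ and $\chi=1$ elsewhere. Apply Lemma B.1 to the group $X=\Gamma\times\mathbb F_2^\rho$. Let $D$ multiply the entry at $(y,u)$ by $\zeta_{(1,u)}$, which is a gate of width $2\rho+1$. On arrays of any rank, let $\Theta$ multiply the entry at $(y,u)$ by $\pi(y,0)$. Since $\Theta D\Theta^{-1}$ multiplies the entry at $x$ by $\zeta_x$,

$$\chi z=\tau\,\Theta D\Theta^{-1}\,\tau\,\Theta D\Theta^{-1}z. \tag{10}$$

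The map $\Theta$ is monomial, but it depends on $y$ and need not be a gate. However, if $h$ is right translation by $\gamma$, then $\Theta^{-1}h\Theta$ is the right move $v\mathbf 1_y\mapsto(\pi(\gamma,0)^{-1}v)\mathbf 1_{y\gamma}$. Therefore $\mathsf A'\triangleq\Theta^{-1}\mathsf A\Theta$ is also computed by a tree of right gates.

*The sketch $\mathsf B$*: Put $z_0=z$. Let $z_1,\ldots,z_8$ be the successive results of applying the eight factors in (10), and put $z_9=\mathsf Ez_0$. Form a system with these ten variables. Include the equations for the factors $D$ and $\tau$ and for $\mathsf E$, but none for $\Theta^{\pm1}$. Attach the trees computing $\mathsf Az_i$ and $\mathsf A'z_i$ for each $i$.

This system has size $\rho^{O(1)}$. Every $z$ gives a solution whose arrays are monomial images of $z$. Apply Lemma B.4 with a power of two $m\in[2\rho+1:4\rho]$. Its divisibility condition holds because $2^{3m}\le|X|^{12}$. Let $\beta=\rho^{O(1)}$ be the loss, and let $\mathsf Bz$ list all arrays of the resulting solution of the simulating system. For a large absolute $C_0$, both $\mathsf A$ and $\mathsf B$ are sketches of size $K=\rho^{C_0}$, and $K\ge4\beta$.

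*Conclusion*: Suppose that $z$ satisfies (2). Then $\mathsf Bz$ is a $(|\Gamma|/K)$-sparse solution of the simulating system. It is therefore the image of a $(|\Gamma|/2)$-sparse solution $z_0^\flat,\ldots,z_9^\flat$ of the original system. The leaves of all trees are retained, so

$$\mathsf Az_i^\flat=\mathsf Az_i,\qquad\mathsf A'z_i^\flat=\mathsf A'z_i\qquad(i\in[0:9]).$$

The omitted equations also hold for this solution. Indeed, if $z_j=\Theta z_i$, then

$$\mathsf Az_j^\flat=\mathsf A\Theta z_i=\Theta\mathsf A'z_i=\Theta\mathsf A'z_i^\flat=\mathsf A\Theta z_i^\flat,$$

and injectivity gives $z_j^\flat=\Theta z_i^\flat$. By (10), it follows that $z_8^\flat=\chi z_0^\flat$.

Since $z|_R=0$, we have $z_8=z_0$, and injectivity gives $z_8^\flat=z_0^\flat$. Hence $z_0^\flat$ vanishes on $R$. But $\mathsf Az_0^\flat=\mathsf Az$ vanishes outside $S$, so $z_0^\flat$ belongs to $\mathcal U$ and is supported on $R$. Thus $z_0^\flat=0$, and so $z_9^\flat=\mathsf Ez_0^\flat=0$. This gives $\mathsf A(\mathsf Ez)=0$. Since $|\mathsf Ez|\le|\Gamma|$, (9) yields $\mathsf Ez=0$. ∎

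## C Proof of Theorem 3.4

**Lemma C.1.** *Let $m\ge2$ and let $2^{4m}$ divide $\dim V$. Multiplication by any sign function $\chi$ of $m$ bits is a composition of $O(m^3)$ gates of width one.*

*Proof.* Put $e=\lceil\log_2m\rceil$, $m'=\lceil m/e\rceil$ and $F=\mathbb F_{4^e}$. Embed $\mathbb F_2^m$ additively in $F^{m'}$, with at most $e$ bits in each coordinate. Let $\psi:F\to\{\pm1\}$ be a nontrivial additive character. Interpolation gives a polynomial $f$ with $\psi(f(u))=\chi(u)$, of degree at most $m'(2^e-1)\le|F|-2$.

For every $r\in F^{m'}$, the degree bound gives $\sum_{c\in F}f(u+cr)=0$. Hence

$$\chi(u)=\prod_{c\ne0}\psi(f(u+cr)).$$

On real functions of $r$, let $D_c$ be multiplication by $\psi(f(cr))$, and let $S_v$ be translation by $v$. Then $\chi(u)I=\prod_{c\ne0}S_{u/c}D_cS_{u/c}$. Each translation is a product of $m$ factors, each controlled by one bit. Finally, $|F|\le4m^2$, and the dimension $|F|^{m'}$ divides $2^{4m}$. ∎

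Use Lemma C.1 in Step 1 of Lemma B.4. That step now multiplies the size by $O(b^2)$. So Lemma B.4 holds with size $2^{O(\lg^2m)}N$ whenever $2^{12m}$ divides $\dim V$.

In Appendix B.6, replace $R$ by $\Gamma\times R_0$, where $R_0$ is its projection to $\{0,1\}^\rho$. Then $|R_0|\le|S|$, and $\chi$ depends only on the bits. Multiplication by $\chi$ is now a single gate of width $\rho$, which replaces the eight factors in (10). The rest of the proof is unchanged. Thus (2) implies $\mathsf Ez=0$ for this enlarged $R$, with $K=2^{O(\lg^2\rho)}$, provided that $2^{48\rho}$ divides $\dim V$.

Reduce to one group of $n\le2s$ workers as in Appendix A.2. Run one stage of Algorithm 1 with this $K$, with $\rho=2\lceil\lg n\rceil$, and with the following placement. Cut the data into $2^\rho$ equal chunks, put them in the cells $(1,u)$, and let $\mathsf E$ erase all bits.

Only $2^\rho$ cells are occupied. Each sketch therefore splits into at most $2K|\Gamma|$ partial sums of at most $\lceil2^\rho/|\Gamma|\rceil$ occupied terms. Each partial sum covers a data fraction of at most $2/|\Gamma|$, so Lemma 3.1 sends the sketch with load $O_p(K^3/n)$. The set $R$ contains at most $|\Gamma|$ occupied cells, so the final transmission has load at most $n2^{-\rho}\le1/n$. Communication and decoding are as in Appendix A.2, and the required dimension is $2^{48\rho}=(2s)^{O(1)}$. ∎

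## D Near-optimality of the P-SGC scheme

*Proof of Theorem 3.5.* Assume $s\ge1$ and put $\Lambda=nL$. Every data point must be evaluated for every job, so $\Lambda\ge J/(J+T)\ge1/2$. Define

$$a_t=2^{t+2}n/s,\qquad r_0=8\Lambda,\qquad r_{t+1}=2r_ta_t^{r_t},\qquad y_t=a_tr_t.$$

Suppose that $y_T\le n$. The $y_t$ increase, so $r_t\le s2^{-t-2}$ for all $t\le T$. Let $u_t$ be the fraction of data points that no responding worker has evaluated for job-$1$ in rounds $[1:t]$. We choose stragglers so that $u_t\ge2\Lambda/r_t$. This holds at $t=0$.

In round-$(t+1)$, these points are assigned to at most $\Lambda/u_t\le r_t/2$ workers on average. Hence at least half of them are assigned to at most $r_t$ workers. Put $s_t=\lfloor s2^{-t-1}\rfloor$. A uniformly random set of $s_t$ workers contains a given set of $i\le r_t$ workers with probability

$$\prod_{j=0}^{i-1}\frac{s_t-j}{n-j}\ge a_t^{-r_t}.$$

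Some choice of $s_t$ stragglers therefore gives $u_{t+1}\ge u_t/(2a_t^{r_t})\ge2\Lambda/r_{t+1}$.

The resulting pattern has at most $s$ distinct stragglers, all in rounds $[1:T+1]$. It conforms to both models in the theorem. Since $u_{T+1}>0$, some $g_x(1)$ influences no result received by the deadline, so $g(1)$ cannot be decoded. This contradiction shows that $y_T>n$.

Since $a_t\ge4$ and $y_t\ge y_0\ge16$,

$$y_{t+1}=4y_ta_t^{r_t}\le4y_t2^{y_t/2}\le2^{y_t}.$$

Hence $\lg^{(T)}n\le y_0=32\Lambda n/s$. ∎

*Proof of Corollary 3.6.* We have $s/n\ge p/2$. The bounds on $L^*$ and the lower bound on the delay then follow from Theorems 3.3 and 3.5. With delay $T_\Lambda+1$, Theorem 3.3 gives $nL=O_p\big((\lg(64\Lambda/p))^C\big)$. This is at most $\Lambda$ once $\Lambda$ is large enough in terms of $p$. ∎
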